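# When Can Negative Transfer Be Tuned Away? Exact Conditions for Gaussian Linear Regression With Learned Source Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Parameter transfer fits a regression for a target patient while pulling its coefficients toward a weighted sum of source coefficients. Negative transfer occurs when the expected test error exceeds that of least squares on the target data alone. Yoon and Li characterized it for orthogonal designs, with the penalty and the weights fixed in advance. We let both be arbitrary functions of the target's training data. We assume Gaussian noise, more samples than predictors, and known full-rank training and test designs. The weighted sum is restricted to a closed convex set. We prove that every such pair of designs admits a tuning rule that beats least squares for all targets if and only if there are at least three predictors and the set is unbounded. With three or more predictors, one nonzero source with a learned nonnegative weight is therefore enough. For each pair of designs and each set, we also decide whether the gain can have the optimal James–Stein order. For bounded sets, we give an eigenvalue condition under which every rule that transfers at all harms some target. This condition is exact when the set varies along every eigenvector of a matrix formed from the designs.**

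***Note to Practitioners*—Screening a finite list of source patients and tuning the penalty cautiously does not always protect the target patient. In the model above, there are designs on which no such procedure, run on the training data, can both transfer and be harmless for all targets. With at least three predictors, the obstruction disappears if a source model may be rescaled by a learned weight with no upper limit. The guarantee concerns expected test error and requires the test predictors to be known. Its constants are conservative, and we report no experiments.**

## I. INTRODUCTION

In telemonitoring, each patient needs an individual predictive model but supplies few labeled measurements. Models fitted to other patients can fill the gap without disclosing their data. Bayesian parameter transfer (BPT), as analyzed by Yoon and Li [1], penalizes the distance from the target coefficients to a weighted sum $\mu$ of source coefficients. The penalty $\lambda$ sets the amount of transfer.

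The central result of [1], its Theorem 2, compares BPT with single learning (SL), which is least squares on the target data. For orthogonal designs and fixed $(\lambda,\mu)$, BPT is worse exactly when $\lambda$ exceeds a threshold $\eta$. This criterion has three limitations. It needs orthogonality. The threshold depends on the unknown target and tends to zero as the target moves away from $\mu$, so no fixed $\lambda>0$ is safe. Finally, it does not apply when $\lambda$ or the weights are learned from the data.

We give necessary and sufficient conditions that are free of these limitations. They involve only the designs and the set $\mathcal C$ of permitted values of $\mu$. Throughout, the noise is Gaussian, the designs are known and have full rank, the sample size exceeds the number $Q$ of predictors, and $\mathcal C$ is closed and convex. There are two contributions.

### A. Theory

If $\mathcal C$ is unbounded, then on every pair of designs some rule beats SL for all targets exactly when $Q\ge3$ (Theorem 1). For every $\mathcal C$ and every pair of designs, we decide whether the gain can have the best possible order (Theorem 2). If $\mathcal C$ is bounded, some designs in every dimension make harmless transfer impossible, and we identify all of them when $\mathcal C$ is in general position (Theorem 3). The impossibility results cover all measurable, possibly randomized, rules based on the training data.

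### B. Algorithm

The positive results come from explicit rules that need neither the noise level nor a validation set. They use the source weight as a feedback control that changes the eigenvalues governing the risk.

Section II discusses earlier work and Section III sets up the model. Section IV presents the theorems and the algorithm, Section V gives examples, and Section VI concludes. The proofs are in the Appendix.

## II. RELATED WORK

### A. Parameter Transfer and Shrinkage

BPT is ridge regression [2] centered at a prior guess [3]. Kuzborskij and Orabona [4] studied its stability as a transfer method. In decision theory, a rule without negative transfer is a minimax estimator, and the role of dimension three goes back to James and Stein [5].

The closest results concern a fixed center. They require the trace of a matrix to exceed twice its largest eigenvalue. Bock [6] showed that this is needed for spherically symmetric shrinkage. Casella [7] found necessary and sufficient conditions within a prescribed class of adaptive ridge estimators.

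Berger [8], Maruyama and Strawderman [9], and Tan [10] handle arbitrary designs by choosing a *matrix* of shrinkage directions. BPT has no such matrix, since its penalty is a scalar and its center must come from the sources. Kubokawa and Srivastava [11] shrink toward a subspace, under a loss for which the relevant matrix is a multiple of the identity.

### B. Negative Transfer

Estimators that shrink toward several centers without losing minimaxity were introduced by George [12]; see [13] for recent progress. Guarantees against negative transfer have also been given for data-enriched regression [14] and for shrinkage based on source summaries [15], [16].

In summary, these works establish guarantees for particular estimators or families. We know of no earlier result that decides, over all ways of choosing the penalty and the source weights, when BPT can be made harmless.

Our proofs use Stein's identity [17], Blyth's method [18], and pole assignment [19]. Brown's link between admissibility and recurrence [20] and Rantzer's divergence criterion [21] guided the use of flows.

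## III. THE BAYESIAN PARAMETER TRANSFER MODEL

The target data are $y=Xw+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and $X$ is a fixed $n\times Q$ matrix of rank $Q<n$. Put $G=X^\top X/n$ and $s=\sigma^2/n$. Let $T=X_{\rm te}^\top X_{\rm te}/n_{\rm te}$ be the Gram matrix of the test design, assumed known and positive definite. The mean square prediction error (MSPE) of an estimator $\hat w$ is $\sigma^2+E(\hat w-w)^\top T(\hat w-w)$.

The SL estimator is $z=G^{-1}X^\top y/n\sim N(w,sG^{-1})$. The residual vector is independent of $z$, and its law does not involve $w$. It gives the estimate
$$\hat s=\frac{|y-Xz|^2}{n(n-Q)}=sW,\qquad W\sim\frac{\chi^2_{n-Q}}{n-Q}.$$

As in the analysis of [1], BPT minimizes $|y-Xb|^2/n+\lambda|b-\mu|^2$ over $b$. The solution is
$$\hat w=z-G^{-1}v,\qquad v=\lambda(I+\lambda G^{-1})^{-1}(z-\mu).\tag{1}$$
We allow $\lambda=\infty$, which gives $\hat w=\mu$.

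The source coefficients are treated as fixed, and $\mu$ must lie in a nonempty closed convex set $\mathcal C$. Convex weights give the convex hull of the sources, nonnegative weights give a cone, and free weights give a subspace. Let $\mathcal K$ be the recession cone of $\mathcal C$, that is, the set of $\nu$ with $\mathcal C+t\nu\subset\mathcal C$ for all $t\ge0$. It is a convex cone, and $\mathcal K\neq\{0\}$ exactly when $\mathcal C$ is unbounded. It contains every limit of $\mu/|\mu|$ as $|\mu|\to\infty$ in $\mathcal C$ [22, Sec. 8].

Define
$$M=G^{-1}TG^{-1},$$
with eigenvalues $m_1\ge\dots\ge m_Q>0$ and orthonormal eigenvectors $e_1,\dots,e_Q$. We use these eigenvectors as coordinate axes. The *gain* is the MSPE of SL minus that of BPT:
$$\Delta(w)=E_w\big[2(z-w)^\top TG^{-1}v-v^\top Mv\big].\tag{2}$$

*Definition (Tuning Rules):* A *rule* is a measurable choice $(\hat\lambda,\hat\mu)\in[0,\infty]\times\mathcal C$ based on $y$ and, optionally, independent randomness. It has *negative transfer* at $w$ if $\Delta(w)<0$. For a given $\sigma$, it is *safe* if $\Delta(w)\ge0$ for all $w$, and *active* if $P(\hat w\ne z)>0$. It is *positive* if $\Delta(w)>0$ for all $w$ and all $\sigma$.

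Activity does not depend on $w$, because the laws of $y$ are mutually absolutely continuous. Cross-validation on $y$, with or without a one-standard-error correction and source screening, is a rule. Procedures that use extra labels withheld from SL are outside this definition.

## IV. DEVELOPMENT OF THE PROPOSED APPROACH

### A. Risk of Negative Transfer for Tuned BPT

For fixed $(\lambda,\mu)$ and $\alpha=\mu-w$, the classical bias–variance calculation gives
$$\Delta(w)=s\operatorname{tr}\big[T\{G^{-1}-G(G+\lambda I)^{-2}\}\big]-\lambda^2\big|T^{1/2}(G+\lambda I)^{-1}\alpha\big|^2 .$$
When $G=I$, this is negative exactly when $\lambda(\alpha^\top T\alpha-s\operatorname{tr}T)>2s\operatorname{tr}T$. That is the criterion $\lambda>\eta$ of [1], with $\eta=\infty$ if the bracket is not positive. On any design, a fixed $\lambda>0$ harms distant targets. Our first theorem says when learning $(\lambda,\mu)$ repairs this.

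**Theorem 1 (Unbounded Weights):** *Let $G$ and $T$ be any positive definite matrices.*

1. *If $Q\ge3$ and $\mathcal C$ is unbounded, there is a nonrandomized positive rule.*
2. *If $Q\le2$, then for every $\mathcal C$ and $\sigma$, every active rule has negative transfer at some $w$.*

Appendix A contains the proof. Part 2 is the classical admissibility of least squares, included for completeness. Part 1 needs no eigenvalue condition and no similarity between source and target. It applies to a single source $w_{\rm src}\ne0$ with $\mathcal C=\{tw_{\rm src}:t\ge0\}$.

We next ask how large the gain can be.

**Theorem 2 (Size of the Gain):** *For any $G$, $T$, and $\mathcal C$, consider the following condition.*

*(J) Either $\operatorname{tr}M>2m_1$, or $Q\ge3$ and $\mathcal K$ is not contained in a half-line $\{tu:t\ge0\}$ with $u\neq0$ and $Mu=m_1u$.*

1. *If (J) holds, then for each $\mu^\circ\in\mathcal C$ there is a nonrandomized rule with*
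$$\Delta(w)\ge\frac{c\,s^2}{s+|w-\mu^\circ|^2}\quad\text{for all }w\text{ and }\sigma,\tag{3}$$
*where $c>0$ depends only on $G$, $T$, and $\mathcal K$.*
2. *If (J) fails, every safe rule has $\liminf_{|w|\to\infty}|w|^2\Delta(w)=0$.*
3. *In all cases, every safe rule has $\liminf_{|w|\to\infty}|w|^2\Delta(w)\le Cs^2$, where $C$ depends only on $M$.*

Appendix B contains the proof. The first alternative in (J) is the familiar trace condition. By part 2, no bounded family of sources can relax it at this rate. In contrast, for $Q\ge3$, a learned nonnegative weight removes it unless the source is exactly a leading eigenvector of $M$. A weight of either sign on any nonzero source always removes it.

For bounded $\mathcal C$, it remains to ask whether any harmless transfer is possible. Let
$$k^*=\min\Big\{k:\ \sum_{j>k}m_j>m_k\Big\},\qquad\min\emptyset=\infty .$$

**Theorem 3 (Bounded Weights):** *Let $\mathcal C$ be bounded.*

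1. *If $k^*=\infty$, then for every $\sigma$, every active rule has negative transfer at some $w$.*
2. *If $k^*<\infty$ and $e_i^\top\mu$ is nonconstant on $\mathcal C$ for each $i<k^*$, there is a nonrandomized positive rule.*

Appendix C contains the proof. The nonconstancy assumption holds almost surely if $\mathcal C$ contains two source estimates that have a joint density given the designs. Under that assumption, negative transfer is avoidable if and only if $k^*<\infty$.

If $k^*=\infty$ and $Q\ge2$, each tail sum of the $m_j$ is at least twice the next, so $m_1/m_Q\ge2^{Q-2}$. With the 16 predictors of [1], a condition number of $M$ below $2^{14}$ therefore ensures $k^*<\infty$.

**Corollary 1:** *A positive rule exists for every pair of full-rank designs if and only if $Q\ge3$ and $\mathcal C$ is unbounded.*

This follows from Theorem 1 and from Theorem 3 with $G=I$ and $T=\operatorname{diag}(2^{-1},\dots,2^{-Q})$.

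### B. A Rule Without Negative Transfer

For small $\lambda$, the gain is governed by the divergence of $\lambda M(z-\mu)$. If $\mu=(\kappa^\top z)\nu$, the matrix $M$ is replaced by $N=M-M\nu\kappa^\top$. We choose $\kappa$ so that the two largest eigenvalues of $N$ coincide, which enforces the trace condition when $Q\ge3$. We then transfer only on a cone that the flow of $N$ preserves and on which the weight is nonnegative.

Algorithm 1 covers the case in which $\nu$ is not an eigenvector of $M$. The other cases are simpler and appear in Lemma 2.

**Algorithm 1: Positive Transfer With a Learned Weight**

*Input:* $X$, $y$, $T$ with $Q\ge3$; $\mu^\circ\in\mathcal C$; a nonzero $\nu\in\mathcal K$ that is not an eigenvector of $M$; a small $\epsilon>0$, determined by $G,T,\nu$ as in Appendix A.

1. Put $p=-M\nu$ and $L=2m_1$. Choose $i,j$ with $p_ip_j\ne0$ and $m_i\ne m_j$.
2. Let $\kappa$ have the two nonzero entries
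$$\kappa_i=\frac{(L-m_i)^2}{p_i(m_j-m_i)},\qquad\kappa_j=\frac{(L-m_j)^2}{p_j(m_i-m_j)}.$$
3. Put $N=M+p\kappa^\top$, $\ell=(N-LI)^\top\kappa$, and $\delta=(\operatorname{tr}N-2L)/8$.
4. Solve $N^\top P+PN-2(L+\delta)P=-I$ for $P$, and define
$$H(\zeta)=\frac{(\kappa^\top\zeta)_+(\ell^\top\zeta)_+}{(1+\zeta^\top P\zeta)^2}.$$
5. Set $\hat\lambda=\epsilon H\big((z-\mu^\circ)/\sqrt{\hat s}\big)$ and $\hat\mu=\mu^\circ+\big(\kappa^\top(z-\mu^\circ)\big)_+\nu$.

*Output:* The BPT estimate (1).

## V. EXAMPLES

Take $G=I$ and $T=\operatorname{diag}(4,2,1)$, so that $k^*=\infty$. With bounded weights, every active rule harms some target, however many sources there are. The single source $(1,1,1)^\top$ with a learned nonnegative weight achieves (3). The single source $e_1$ with a nonnegative weight admits a positive rule, but not (3).

With a free weight on $e_1$ and known $\sigma$, an explicit choice is
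$$\hat\mu=\frac{z_1}{2}e_1,\qquad\frac{\hat\lambda}{1+\hat\lambda}=h=\frac{s}{2(s+|z|^2)}.$$
Here $Mv=h\,(2z_1,2z_2,z_3)^\top$, so $\operatorname{div}(Mv)\ge h$ and $v^\top Mv\le sh$. Stein's identity and Jensen's inequality give $\Delta(w)\ge sEh\ge s^2/(8s+2|w|^2)$.

Now take $G=I$ and $T=\operatorname{diag}(10,1,1,1)$. The trace condition fails, but $k^*=2$. Any two sources with different first coefficients admit a positive rule with convex weights.

## VI. CONCLUSION

For Gaussian regression with known full-rank designs, we extended the negative transfer criterion of [1] from fixed tuning on orthogonal designs to arbitrary tuning on the training data. Whether transfer can be made harmless on all designs depends only on the dimension and on whether the permitted centers are bounded.

One existence question is not decided here: $\mathcal C$ is bounded, $k^*<\infty$, and $\mathcal C$ is constant along some $e_i$ with $i<k^*$. Theorem 2 still rules out (3) in that case. We also do not treat the sparse version of BPT or the best constant in (3).

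## APPENDIX

Write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. The constants $c,C>0$ may change between lines. Derivatives of Lipschitz functions are understood almost everywhere. In the constructions, we translate so that $\mu^\circ=0$.

### A. Proof of Theorem 1

We need three lemmas. The first turns a divergence inequality into a rule.

**Lemma 1:** *Suppose that $\Lambda\ge0$ and $U(\zeta)=\Lambda(\zeta)(\zeta-\mu_0(\zeta))$ are bounded and Lipschitz. Suppose that a bounded function $D\ge0$ satisfies*
$$\operatorname{div}(MU)\ge D,\qquad|U|^2+|\nabla\Lambda||U|+\Lambda\|\nabla U\|\le CD.\tag{4}$$
*Then there are $a_0,C'>0$ with the following property. If $a\in[0,a_0]$ and $r>0$ are functions of $\hat s$ with $Er^2<\infty$, the choice $\hat\lambda=a\Lambda(z/r)$, $\hat\mu=r\mu_0(z/r)$ has*
$$\Delta(w)\ge E\big[(sa-C'a^2r^2)D(z/r)\big].\tag{5}$$

*Proof of Lemma 1:* By (1), $v=rv_0(z/r)$, where
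$$v_0=a(I+a\Lambda G^{-1})^{-1}U=aU-a^2\Lambda(G+a\Lambda I)^{-1}U.$$
The derivative of $\lambda(G+\lambda I)^{-1}$ in $\lambda$ has norm at most $\|G^{-1}\|$. Hence (4) gives
$$\operatorname{div}(Mv_0)\ge(a-Ca^2)D\ge aD/2$$
for $a\le a_0$. Also $v_0^\top Mv_0\le m_1a^2|U|^2\le C'a^2D$.

Given $\hat s$, the function $v$ is Lipschitz in $z$. Stein's identity turns (2) into $\Delta=E[2s\operatorname{div}_z(Mv)-v^\top Mv]$, and (5) follows. ∎

**Lemma 2:** *Let $Q\ge3$ and $\nu\ne0$. There are a vector $\kappa$ and a nonzero Lipschitz function $H\ge0$ such that, with $N=M-M\nu\kappa^\top$,*
$$\operatorname{div}(HN\zeta)\ge cH,\qquad H\le C\langle\zeta\rangle^{-2},\qquad|\nabla H|\le C\langle\zeta\rangle^{-3},\tag{6}$$
*and $\kappa^\top\zeta\ge0$ wherever $H>0$.*

*Proof of Lemma 2:* In each case below, the last two bounds in (6) and the sign condition are immediate from the formula for $H$. It suffices to check the first bound where $H>0$, since $\nabla H=0$ almost everywhere on $\{H=0\}$.

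*Case (i): $\nu$ is not an eigenvector.* Then neither is $p=-M\nu$, so Step 1 of Algorithm 1 is possible. Use the notation of that algorithm.

Rows $i$ and $j$ of $N$ involve only coordinates $i$ and $j$. The corresponding $2\times2$ block has characteristic polynomial
$$(x-m_i)(x-m_j)-\kappa_ip_i(x-m_j)-\kappa_jp_j(x-m_i).$$
This equals $(x-L)^2$, because both polynomials are monic and they agree at $m_i$ and $m_j$.

Since $N$ is block triangular, its other eigenvalues are the remaining $Q-2$ eigenvalues of $M$. Their sum is $8\delta>0$. Thus $N-(L+\delta)I$ has only negative eigenvalues, and the Lyapunov equation in Step 4 has a positive definite solution.

The Cayley–Hamilton theorem for the block gives $\kappa^\top(N-LI)^2=0$. Therefore
$$\kappa^\top N=L\kappa^\top+\ell^\top,\qquad\ell^\top N=L\ell^\top.$$
Where $H>0$, it follows that
$$N\zeta\cdot\nabla\log H\ge\Big(L+\frac{\ell^\top\zeta}{\kappa^\top\zeta}\Big)+L-4(L+\delta)\ge-2L-4\delta .$$
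Adding $\operatorname{tr}N=2L+8\delta$ gives $\operatorname{div}(HN\zeta)\ge4\delta H$.

Put $L_i=L-m_i>0$ and $L_j=L-m_j>0$. Direct substitution gives
$$\kappa^\top p=L_i+L_j>0,\qquad\ell^\top p=(L_i+L_j)^2-(L_i^2+L_iL_j+L_j^2)=L_iL_j>0.\tag{7}$$
Hence $H$ is nonzero.

*Case (ii): $\nu$ is an eigenvector with a different eigenvalue from the largest remaining one.* Choose the axes and the length of $\nu$ so that $\nu=e_i$. The assumption is that $m_i\ne m_*:=\max_{j\ne i}m_j$. Take
$$\kappa=(1-m_*/m_i)e_i,\qquad H=(\kappa^\top\zeta)_+\langle\zeta\rangle^{-3}.$$
Then $N$ is $M$ with $m_i$ replaced by $m_*$. Hence $N\zeta\cdot\nabla\log H\ge m_*-3m_*$, while $\operatorname{tr}N>2m_*$ because $Q\ge3$.

*Case (iii): $\operatorname{tr}M>2m_1$.* Take $\kappa=0$ and $H=\langle\zeta\rangle^{-2}$. Then $\operatorname{div}(HM\zeta)\ge(\operatorname{tr}M-2m_1)H$. This covers the remaining possibility $m_i=m_*$, in which $m_1$ is repeated. ∎

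**Lemma 3:** *For a safe rule and a compactly supported Lipschitz function $\psi$,*
$$\int\psi^2\Delta\,dw=\int E_w\big[-4s\psi\nabla\psi\cdot Mv-\psi^2v^\top Mv\big]dw\le4s^2\int\nabla\psi^\top M\nabla\psi\,dw.\tag{8}$$

*Proof of Lemma 3:* Safety and the triangle inequality give $E_wv^\top Mv\le4s\operatorname{tr}(TG^{-1})$, so Fubini's theorem applies. If $\varphi$ is the density of $N(0,sG^{-1})$, then
$$(z-w)\varphi(z-w)=sG^{-1}\nabla_w\varphi(z-w).$$
Insert this in (2) and integrate by parts in $w$ to obtain the equality. Maximizing the bracket over $\psi v$ gives the inequality. ∎

*1) Existence:* Take $0\ne\nu\in\mathcal K$ and apply Lemma 2. Put
$$\Lambda=H,\qquad\mu_0=(\kappa^\top\zeta)_+\nu\in\mathcal K,\qquad D=cH.$$
Then $MU=HN\zeta$, and (6) implies (4).

Use $a=\epsilon$ and $r=\sqrt{\hat s}$. Write $W_-=\min(W,1/W)$ and $W_+=\max(W,1/W)$. For any $q\ge0$, the ratio $(1+q)/(1+q/W)$ lies between $1$ and $W$. Each of the three forms of $H$ therefore satisfies
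$$W_-H(\zeta)\le H(\zeta/\sqrt W)\le W_+H(\zeta).$$
Since $W$ is independent of $z$, (5) gives
$$\Delta(w)\ge s\epsilon\big(EW_--C'\epsilon E[WW_+]\big)\,E\,D(z/\sqrt s).\tag{9}$$

We have $E[WW_+]\le EW^2+1\le4$. Also, $EW_-$ is positive for each value of $n-Q$ and tends to $1$, so it has an absolute positive lower bound. For small $\epsilon$, the right side of (9) is thus positive for all $w$ and $\sigma$.

*2) Impossibility:* Let $Q\le2$ and let the rule be safe. The equality in (8) and the Cauchy–Schwarz inequality give
$$\int\psi^2E_wv^\top Mv\,dw\le16s^2\int\nabla\psi^\top M\nabla\psi\,dw.$$
Take $\psi=(1-\log_+|w|/\log R)_+$. It equals $1$ on the unit ball, and the right side tends to zero as $R\to\infty$. Hence $v=0$ almost surely, and the rule is not active. ∎

### B. Proof of Theorem 2

*1) Attaining the Rate:* If $\operatorname{tr}M>2m_1$, Case (iii) of Lemma 2 gives (4) with $\mu_0=0$ and $D=c\langle\zeta\rangle^{-2}$. We now obtain the same $D$ under the other alternative of (J).

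Assume $\operatorname{tr}M\le2m_1$ and $Q\ge3$, so that $m_1$ is simple. By (J), either $\mathcal K$ contains a vector $\nu$ not parallel to $e_1$, or it contains both $\pm e_1$. In the first case put $\nu'=\nu$. In the second put $\nu=e_1$ and $\nu'=-e_1$.

Take $\kappa,N,H$ from Case (i) or (ii) for $\nu$. Rescale $\nu'$ so that $p=-M\nu'$ is a unit vector. The linear forms in the numerator of $H$ are strictly positive at $p$. In Case (i) this is (7), and in Case (ii) it follows from the sign of $1-m_*/m_i$.

On the set $\Omega=\{p^\top\zeta\ge\beta_0\langle\zeta\rangle\}$, we have $|\zeta/\langle\zeta\rangle-p|^2\le2-2\beta_0$. For $\beta_0<1$ close enough to $1$, this gives $H\ge c\langle\zeta\rangle^{-2}$ on $\Omega$.

Put $\beta=(1+\beta_0)/2$ and $S(\zeta)=(\langle\zeta\rangle-\beta p^\top\zeta)^{-1}$. Then $S$ is comparable to $\langle\zeta\rangle^{-1}$, and
$$\operatorname{div}(Sp)=\big(\beta-p^\top\zeta/\langle\zeta\rangle\big)S^2.$$
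This is at least $c\langle\zeta\rangle^{-2}$ outside $\Omega$ and at least $-C\langle\zeta\rangle^{-2}$ on $\Omega$. By (6), choosing first $A$ large and then $\delta'>0$ small gives
$$\operatorname{div}\big(AHN\zeta+Sp+\delta'\langle\zeta\rangle^{-2}M\zeta\big)\ge c\langle\zeta\rangle^{-2}=:D.\tag{10}$$

Define
$$\Lambda=AH+\delta'\langle\zeta\rangle^{-2},\qquad\mu_0=\frac{AH\,(\kappa^\top\zeta)\,\nu+S\nu'}{\Lambda}\in\mathcal K.$$
The field in (10) is exactly $MU$. Moreover, $|U|\le C\langle\zeta\rangle^{-1}$, and $\Lambda$, $|\nabla\Lambda|$, and $\|\nabla U\|$ are at most $C\langle\zeta\rangle^{-2}$. Hence (4) holds.

In both alternatives, (9) applies with $D=c\langle\zeta\rangle^{-2}$. Jensen's inequality gives
$$E\langle z/\sqrt s\rangle^{-2}\ge\big(1+\operatorname{tr}G^{-1}+|w|^2/s\big)^{-1},$$
which proves (3).

*2) The Converse:* For $Q\le2$, use Theorem 1. Otherwise $\operatorname{tr}M\le2m_1$, and we may choose the sign of $e_1$ so that $\mathcal K\subset\{-te_1:t\ge0\}$. Put $\theta_j=m_j/m_1$, so that $\sum_{j\ge2}\theta_j\le1$.

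For $J\ge4$ and $\zeta_1\ge1$, define
$$\psi_0(\zeta)=\min(1,\zeta_1-1)\prod_{j\ge2}\big(1-|\zeta_j|\zeta_1^{-\theta_j}\big)_+,\qquad\omega(\zeta_1)=\Big(1-\frac{\log\zeta_1}{\log J}\Big)_+ .$$
Let $\psi=\psi_0\omega$, extended by zero. It is Lipschitz and compactly supported. Each ratio $|\zeta_j|\zeta_1^{-\theta_j}$ is constant along the flow of $M\zeta$ and nonincreasing in $\zeta_1$. Consequently,
$$\nabla\psi_0\cdot M\xi\ge0\quad\text{for all }\xi=a\zeta+be_1\text{ with }a,b\ge0.\tag{11}$$

Apply (8) to $\psi(w/R)$:
$$R^{2-Q}\int\psi(w/R)^2\Delta(w)\,dw=\int E_{R\zeta}F_\zeta(Rv)\,d\zeta,\tag{12}$$
where
$$F_\zeta(\xi)=-4s\psi\nabla\psi\cdot M\xi-\psi^2\xi^\top M\xi.$$
The function $F_\zeta$ is bounded above uniformly in $\zeta$ and $\xi$, and it vanishes where $\psi=0$.

Fix a point $\zeta$ of differentiability with $\psi(\zeta)>0$. Consider any sequence of values $(R,z,\lambda,\mu)$ with $R\to\infty$, $|z-R\zeta|\le\sqrt R$, and $F_\zeta(Rv)>0$. Then $Rv$ is bounded. Pass to a subsequence on which $Rv\to\xi$ and $R/(R+|\mu|)\to a$.

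If $a<1$, then $|\mu|\to\infty$, so $\mu/|\mu|\to-e_1$. In all cases,
$$\frac{z-\mu}{R+|\mu|}\to a\zeta+(1-a)e_1\ne0.$$
Thus $|z-\mu|\to\infty$ while $v\to0$, and (1) forces $\lambda\to0$. By (1) again, $\xi$ is a nonnegative multiple of $a\zeta+(1-a)e_1$. Now (11) gives
$$F_\zeta(\xi)\le-4s\psi\psi_0\omega'm_1\xi_1-\psi^2m_1\xi_1^2\le4s^2m_1(\psi_0\omega')^2.$$

The event $|z-R\zeta|>\sqrt R$ has probability tending to zero. Hence the last bound also holds for $\limsup_RE_{R\zeta}F_\zeta(Rv)$. By the reverse Fatou lemma, the upper limit of (12) is at most
$$4s^2m_12^{Q-1}\int_1^J\frac{x^{\theta_2+\dots+\theta_Q}}{x^2\log^2J}\,dx\le\frac{4s^2m_12^{Q-1}}{\log J}.$$

Let $l=\liminf_{|w|\to\infty}|w|^2\Delta(w)\ge0$. The lower limit of (12) is at least $l\int\psi^2|\zeta|^{-2}d\zeta$. This integral is positive and nondecreasing in $J$. Letting $J\to\infty$ gives $l=0$.

*3) Optimality of the Order:* Fix a nonzero, compactly supported Lipschitz $\psi$ that vanishes near the origin. Apply the inequality in (8) to $\psi(w/R)$ and let $R\to\infty$. With $l$ as above,
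$$l\int\psi^2|\zeta|^{-2}d\zeta\le4s^2\int\nabla\psi^\top M\nabla\psi\,d\zeta.$$
This proves part 3. ∎

### C. Proof of Theorem 3

*1) Existence:* Write $k=k^*$, and note that $k\le Q-2$. For $i<k$, we have $m_i\ge\sum_{j>i}m_j>m_{i+1}$, so $m_1,\dots,m_{k-1}$ are distinct.

Choose $\mu^\circ=0$ in the relative interior of $\mathcal C$. A finite union of proper subspaces cannot cover the span of $\mathcal C$. Hence there is $\nu$ with $\pm\nu\in\mathcal C$ and $\nu_i\ne0$ for all $i<k$.

Split $\zeta=(x,x')$ and $\nu=(\nu_I,\nu_{II})$ after coordinate $k-1$, and split $M=\operatorname{diag}(M_I,M_{II})$ accordingly. If $k=1$, all terms involving $x$ are absent. Let $\varpi$ be a real monic polynomial of degree $k-1$ with distinct roots on the imaginary axis. Put
$$\kappa_i=\frac{\varpi(m_i)}{m_i\nu_i\prod_{j<k,\,j\ne i}(m_i-m_j)},\qquad N_I=M_I-M_I\nu_I\kappa^\top.$$
The characteristic polynomial of $N_I$ is
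$$\prod_{j<k}(t-m_j)+\sum_{i<k}m_i\nu_i\kappa_i\prod_{j<k,\,j\ne i}(t-m_j).$$
It agrees with $\varpi$ at $m_1,\dots,m_{k-1}$, so it equals $\varpi$. Thus $N_I$ is similar over the reals to a skew-symmetric matrix. It follows that $\operatorname{tr}N_I=0$ and $N_I^\top P+PN_I=0$ for some positive definite $P$.

Let $\beta=\operatorname{tr}M_{II}-2m_k>0$. Scale $P$ so that $|\kappa^\top x|\le1$ and $m_k|\nu||\kappa^\top x|\le\beta/2$ whenever $x^\top Px\le1$. Define
$$\Lambda=\frac{(1-x^\top Px)_+^2}{1+|x'|^2}.$$
Let $\mu_0=(\kappa^\top x)\nu\in\mathcal C$ where $\Lambda>0$, and $\mu_0=0$ elsewhere. Then
$$\operatorname{div}(MU)=\Lambda\left[\operatorname{tr}M_{II}-\frac{2x'^\top M_{II}\big(x'-(\kappa^\top x)\nu_{II}\big)}{1+|x'|^2}\right]\ge\frac\beta2\Lambda=:D.$$
The second part of (4) holds because $\Lambda\langle\zeta\rangle^2$ and $|\nabla\Lambda|\langle\zeta\rangle$ are bounded.

Apply Lemma 1 with $r=1$ and $a=\epsilon\min(1,\hat s)$. We have
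$$Ea\ge\epsilon\min(1,s)\,E\min(1,W),\qquad Ea^2\le\epsilon^2\min(1,3s^2)\le3\epsilon^2s\min(1,s).$$
For small $\epsilon$, (5) is therefore positive for all $w$ and $\sigma$.

*2) Impossibility:* Suppose that $k^*=\infty$ and that some rule is safe and active for a given $\sigma$. Below, $\int$ denotes integration over $z$ together with expectation over the residual and the auxiliary randomness.

Put $h=\hat\lambda/(1+\hat\lambda)\in[0,1]$ and $\Gamma=G^{-1}-I$, and write $\mu$ for $\hat\mu$. Equation (1) gives
$$v=h(z-\mu-\Gamma v),\qquad h|z-\mu|\le C_0|v|,\qquad C_0=1+\|\Gamma\|.\tag{13}$$
Let $C_1=2C_0\|M\Gamma\|+1$. Rescaling $y$, $w$, $\sigma$, and $\mathcal C$ by a common factor, we may assume that
$$sG^{-1}\preceq I/3,\qquad m_Q/(2s)\ge C_1+3.\tag{14}$$
In these units, let $\rho=\sup_{\mathcal C}|\mu|$, and write $\bar m=\operatorname{tr}M$.

We test safety against moving priors built from two kinds of factor. The *envelope* is
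$$\mathcal E_t(z)=\exp\big\{-\tfrac12|x|^2-\vartheta(A+\tfrac12|x|^2)\big\},\qquad x=e^{-tM}z,\quad\vartheta=e^{-m_Qt},\quad t\ge0.$$
It is nondecreasing in $t$. A *gate* in coordinate $i$, with level $B$ and starting time $t_q\ge0$, is
$$q_t(z)=\Phi(\pm z_i-b_t),\qquad b_t=B+(t-t_q)+e^{m_i(t-t_q)},\quad t\ge t_q.$$
Here $\Phi$ and $\phi$ are the standard normal distribution function and density. For a family $f_t$, put $\Psi_f(t)=\int hf_t$.

**Lemma 4:** *There are $A,B_0,c_1,C>0$ with the following property. Let $f$ be the envelope times at most two gates, in distinct coordinates and with levels $B_q\ge B_0$. After the starting times of its gates, $\Psi_f(t)\le Ce^{\bar mt}$ and*
$$\Psi_f'(t)\ge\int f_t|v|^2-C\sum_{q}\phi\big(c_1(B_q+t-t_q)\big)\Psi_{f/q}(t),\tag{15}$$
*where the sum runs over the gates of $f$.*

*Proof of Lemma 4:* The first bound follows from $hf_t\le e^{-|x|^2/2}$.

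The envelope is a Gaussian kernel with precision matrix at most $2I$. Also, $\Phi(u-b)=\int_b^\infty\phi(u-b')\,db'$. Thus $f_t$ is a positive mixture of Gaussian densities with precision at most $3I$. By (14), $f_t$ is the convolution of $N(0,sG^{-1})$ with a finite measure $\pi_t$ that has a finite second moment.

Integrate (2) against $\pi_t$. This is legitimate because $|v|\le\|G\|(|z|+\rho)$, and it gives
$$0\le\int\Delta\,d\pi_t=-2s\int\nabla f_t\cdot Mv-\int f_tv^\top Mv.$$
Combining this with (13) and (14),
$$\Psi_f'\ge(C_1+3)\int f|v|^2+\int\mathcal Jf,\qquad\mathcal Jf=h\big[\partial_tf+\nabla f\cdot M(z-\mu-\Gamma v)\big].\tag{16}$$
The operator $\mathcal J$ obeys the product rule, so we bound it on each factor.

For the envelope,
$$\big(\partial_t+M(z-\mu)\cdot\nabla\big)\log\mathcal E\ge\vartheta\big[m_Q(A+\tfrac12|x|^2)-2m_1\rho|x|\big].$$
Also $|\nabla\log\mathcal E|\le2\vartheta^2|z|$ and $h|z|\le C_0|v|+\rho h$. Young's inequality then gives
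$$h\,|\nabla\log\mathcal E|\,|M\Gamma v|\le C_1|v|^2+\|M\Gamma\|^2\rho^2\vartheta h.$$
For large $A$, these two bounds yield $\mathcal J\mathcal E\ge-C_1|v|^2\mathcal E$.

For a gate, put $u=\pm z_i-b_t$, $u_-=\max(-u,0)$, and $\tau=t-t_q$. Then
$$\big(\partial_t+M(z-\mu)\cdot\nabla\big)q\ge\phi(u)\big[m_i(u+B+\tau-\rho)-1\big].$$
Let $C_2=\|M\Gamma\|^2/4$. Young's inequality and the Mills ratio bound $\phi(u)/\Phi(u)\le1+u_-$ give
$$h\phi(u)|M\Gamma v|\le q|v|^2+C_2h\phi(u)(1+u_-).$$
Hence, for suitable $B_0$ and $c_1$ and all $B\ge B_0$,
$$\mathcal Jq\ge-q|v|^2+(m_i+C_2)\,h\phi(u)(d-u_-),\qquad d=c_1(B+\tau).$$
For $r\ge0$, we have $r\phi(d+r)\le\phi(d)$. Therefore $\mathcal Jq\ge-q|v|^2-Ch\phi(d)$. Substituting the bounds for all factors in (16) proves (15). ∎

The contradiction takes three steps. All gates now have level at least $B_0$.

*Step 1: A monotone quantity.* Call a gate $q$ *persistent* if $\liminf_{t\to\infty}\Psi_{\mathcal Eq}(t)>0$. Let $k$ be the smallest coordinate with a persistent gate $q$, and put $f=\mathcal Eq$. If there is none, put $k=Q+1$ and $f=\mathcal E$.

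Let $\Theta(t)=C\phi(c_1(B_q+t-t_q))e^{\bar mt}$ bound the term of $q$ in (15), with $\Theta=0$ if $k=Q+1$. This function is integrable. Define
$$Y(t)=\Psi_f(t)-\int_t^\infty\Theta.$$
Then $Y'\ge\int f_t|v|^2\ge0$. For large $t$, we have $Y\ge c>0$ and $Y\le\Psi_f\le2Y$. This follows from persistence if $k\le Q$, and from activity if $k=Q+1$.

Put $K_0=\bar m+1$. Call $t$ *good* if
$$Y(t')\le e^{K_0(t'-t+1)}Y(t)\quad\text{for all }t'\ge t.$$
Since $e^{-K_0t}Y(t)\to0$, there are arbitrarily large $t_1$ at which this function attains its maximum over $[t_1,\infty)$. By the monotonicity of $Y$, every point of $[t_1,t_1+1]$ is good. The good times therefore have infinite measure.

*Step 2: Localization at good times.* Let $t$ be large and good, and let $j<k$. Take a gate $q'$ in coordinate $j$, of either sign, with level $B'$ and starting time $t$. It is not persistent and $f\le\mathcal E$, so $\liminf\Psi_{fq'}=0$. Integrating (15) for $fq'$ from $t$ onward gives
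$$\Psi_{fq'}(t)\le\int_t^\infty\Theta+CY(t)\int_0^\infty\phi\big(c_1(B'+\tau)\big)e^{K_0(\tau+1)}d\tau.$$
The last integral tends to zero as $B'\to\infty$. Also, $q'_t\ge1/2$ where $\pm z_j\ge B'+1$. We can thus fix $B'$ so that, at all large good times, the integral of $hf_t$ over $\bigcup_{j<k}\{|z_j|\ge B'+1\}$ is at most $Y(t)/4$.

If $k\le Q$, let $b_t$ be the position of the gate $q$. The integral of $hf_t$ over $\{|z_k|<b_t/2\}$ is at most $C\Phi(-b_t/2)e^{\bar mt}$, which tends to zero. Hence, at all large good times,
$$\int_{\mathcal R_t}hf_t\ge\frac{Y(t)}2,\qquad\mathcal R_t=\{|z_j|<B'+1\text{ for all }j<k,\ \ |z_k|\ge b_t/2\}.\tag{17}$$
The last constraint is omitted if $k=Q+1$.

*Step 3: The contradiction.* Suppose first that $k=Q+1$. Then $\mathcal R_t$ is a fixed bounded box, so (17) and monotonicity show that $Y$ is bounded. But $Y'\ge\int\mathcal E_0|v|^2>0$ by activity, which is a contradiction.

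Suppose now that $k\le Q$. Since $k^*=\infty$,
$$\int_{\mathcal R_t}f_t\le Ce^{(m_k+\dots+m_Q)t}\le Ce^{2m_kt}.$$
On $\mathcal R_t$, we have $|z-\mu|\ge ce^{m_kt}$ for large $t$. By (13), $h\le Ce^{-m_kt}|v|$ there. The Cauchy–Schwarz inequality and (17) give
$$\frac{Y^2}4\le\int_{\mathcal R_t}f_t\int_{\mathcal R_t}h^2f_t\le C\int f_t|v|^2\le CY'$$
at all large good times. So $1/Y$ is nonincreasing, and its derivative is at most $-c$ on a set of infinite measure. This contradicts $1/Y>0$. ∎
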